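# On the Estimation of Asymptotic Overfit for Strongly Mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For absolutely regular processes, Nobel and Dembo estimated the asymptotic overfit of a countable, uniformly bounded class within a factor of two by cross-validation. We show that under $\rho^*$-mixing, at any prescribed positive rate, no sequence of statistics achieves any constant factor for the class of coordinate functions on $\{0,1\}^{\mathbb N}$. We also determine all deterministic limits of time-weighted validation statistics for countable, uniformly bounded classes, and attain them with one Markov chain having the prescribed rate. For such classes and non-increasing $c_n\ge n^{-1/3}$, a cross-validation error of order $c_n$ guarantees uniform convergence under this mixing condition if and only if $\sum c_n/n<\infty$.

*Key Words:* uniform convergence, asymptotic overfit, cross-validation, symmetrization, maximal correlation, high-dimensional expanders.

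## 1 Introduction

Let $\{X_i\}$ be a stationary ergodic process and $\mathcal F$ a countable, uniformly bounded class of measurable functions. The discrepancies

$$\eta_n=\sup_{\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Ef\Big|$$

converge almost surely to a constant $\eta(\mathcal F)$, the *asymptotic overfit* of the class. Uniform convergence is the case $\eta(\mathcal F)=0$.

Suppose, for example, that $\mathcal F$ consists of the losses of a family of prediction rules. Then $\eta(\mathcal F)$ bounds the limiting excess risk of the rule that best fits the data. The expectations $Ef$ are unknown, so a natural check is to hold out a second sample and compute

$$\hat\eta_n=\sup_{\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-\frac1n\sum_{i=n}^{2n-1}f(X_i)\Big|.$$

Nobel and Dembo (1990) justified this check for absolutely regular ($\beta$-mixing) processes: $\hat\eta_n$ converges in probability to a number between $\eta(\mathcal F)$ and $2\eta(\mathcal F)$. They need no mixing rate. One might therefore hope to pass to other mixing conditions by assuming a fast known rate, accepting a larger factor, or using a better statistic. We show that for $\rho^*$-mixing, and hence for $\rho$-mixing and strong ($\alpha$-) mixing, all three concessions together do not suffice.

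The closest earlier examples concern ergodic processes. Nobel (1995) showed that random entropy conditions do not imply uniform convergence for such processes. Adams and Nobel (2013) showed that uniform convergence need not pass from an i.i.d. process to an ergodic one with the same marginal. These results defeat particular sufficient conditions, and they do not prescribe a mixing rate. Our negative result covers every statistic and every positive rate.

Positive results restrict either the dependence or the class. Yu (1994) and Mohri and Rostamizadeh (2008) symmetrize blocks under absolute regularity, and Chen, Liang and Wang (2026) treat V-C classes under Dobrushin's condition. Adams and Nobel (2010) and van Handel (2013) study classes that converge uniformly for every ergodic process.

Section 2 contains definitions and quoted results. Section 3 constructs random subspaces that are close to one another but have small maximal correlation.

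In Section 4 we use these subspaces to build a rapidly mixing Markov chain. By varying the class, its weighted discrepancies can be made to follow any shift-invariant seminorm dominated by the $\ell_1$ norm (Theorem 1). In particular, one can have $\eta(\mathcal F)=1$ while $\hat\eta_n$ tends to zero or fails to converge. Theorem 2 identifies how fast $\hat\eta_n$ must vanish to guarantee uniform convergence. The order $(\log n)^{-1-\epsilon}$ is enough, and $(\log n)^{-1}$ is not.

Section 5 contains the impossibility result (Theorem 3). For the coordinate functions on $\{0,1\}^{\mathbb N}$, consider any statistic that tends to zero for finitely dependent processes without overfit. It must also tend to zero, along a subsequence, for a rapidly mixing process with overfit one. Proposition 1 shows that the restriction to a subsequence is necessary.

## 2 The Theorem of Nobel and Dembo and the Interlaced Mixing Condition

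All classes below are countable and uniformly bounded. The following result collects Lemma 1, Corollary 8 and the bounds proved in Theorem 4 of Nobel and Dembo (1990). Its first assertion is due in part to Steele (1978).

**Theorem A.** *For a stationary ergodic process, $\eta_n\to\eta(\mathcal F)=\inf_mE\eta_m$ almost surely. If the process is absolutely regular, then $\hat\eta_n$ converges in probability to a constant in $[\eta(\mathcal F),2\eta(\mathcal F)]$.*

The *maximal correlation* $\rho(U,V)$ is the supremum of the correlations between square integrable functions of $U$ and of $V$. It is zero if either variable is constant. Equivalently, $\rho(U,V)^2$ is the least $r\ge0$ such that

$$\operatorname{Var}E[g(U)\mid V]\le r\operatorname{Var}g(U)\quad\text{for all }g.$$

Write $X_A=(X_i)_{i\in A}$. The interlaced mixing coefficients are

$$\rho^*(k)=\sup\{\rho(X_A,X_B):A,B\subseteq\mathbb Z,\ \operatorname{dist}(A,B)\ge k\}.$$

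They dominate the $\rho$- and $\alpha$-mixing coefficients (see Bradley (2005)).

A *rate* is a non-increasing sequence of positive numbers $a(k)$ tending to zero. Let $\mathcal M(a)$ be the family of stationary processes with $\rho^*(k)\le a(k)$ for every $k\ge1$. Its members are ergodic. We call a process *finitely dependent* if $\rho^*(k)=0$ for some $k$. Such a process is absolutely regular, so the positivity of $a$ cannot be dropped from our results.

**Lemma A (Csáki and Fischer (1963)).** *If $(U_j,V_j)$ are countably many independent pairs, then $\rho((U_j)_j,(V_j)_j)=\sup_j\rho(U_j,V_j)$.*

The next bound is the inequality of Hoeffding (1963), applied to each residue class.

**Lemma B.** *Consider at most $L$ centered random variables $Z_i\in[-1,1]$, indexed by integers. If those in each residue class modulo $N$ are independent, then*

$$\mathbb P\Big\{\Big|\sum Z_i\Big|>t\Big\}\le2N\exp\big(-t^2/(2N^2L)\big).$$

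## 3 Random Flags

The endpoints of a random edge in a good expander graph are weakly correlated. They are nevertheless much closer together than two independent vertices. This contrast is familiar from metric embedding theory (Linial, London and Rabinovich (1995)), and we need a version for many points.

Let $q$ be prime, and let $V_0\subset V_1\subset\dots\subset V_d$ be a uniformly chosen complete flag of subspaces of $\mathbb F_q^d$, with $\dim V_j=j$. Estimates like the following are standard for high-dimensional expanders. Compare the complement walks of Dikstein and Dinur (2019) and the swap walks of Alev, Jeronimo and Tulsiani (2019). We include a proof for completeness.

**Lemma 1.** *For disjoint $A,B\subseteq\{0,\dots,d\}$, we have $\rho(V_A,V_B)^2\le|A||B|/(q-1)$.*

**Proof:** Put $\lambda_j=\rho(V_j,V_{j+1})^2$, so that $\lambda_0=0$. Fix $1\le j<d$. Call two $j$-dimensional subspaces adjacent if their intersection has dimension $j-1$, or equivalently if their sum has dimension $j+1$. Let $\mathcal E(g)$ be half the average of $(g(u)-g(u'))^2$ over adjacent pairs.

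Take two conditionally independent copies of $V_j$ given $V_{j+1}$. They coincide with probability $(1+q+\dots+q^j)^{-1}\le q^{-j}$, and otherwise they form a uniform adjacent pair. Two conditionally independent copies given $V_{j-1}$ also form a uniform adjacent pair when they differ. Hence

$$\begin{aligned}
E\operatorname{Var}(g(V_j)\mid V_{j+1})&\ge(1-q^{-j})\,\mathcal E(g)\\
&\ge(1-q^{-j})\,E\operatorname{Var}(g(V_j)\mid V_{j-1})\\
&\ge(1-q^{-j})(1-\lambda_{j-1})\operatorname{Var}g(V_j).
\end{aligned}$$

Thus $\lambda_j\le\lambda_{j-1}+q^{-j}$, and so $\lambda_j\le1/(q-1)$. Since the flag is a Markov chain, $\rho(V_i,V_j)^2\le1/(q-1)$ whenever $i\ne j$.

For disjoint $A,B,C$, let $r(A,B\mid C)$ be the largest value of $\rho(V_A,V_B)^2$ under the conditional laws given $V_C$. Under such a law, the portions of the flag between consecutive elements of $C\cup\{0,d\}$ are independent uniform flags in quotient spaces. Therefore $r(\{i\},\{j\}\mid C)\le1/(q-1)$.

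Under the same conditional law, a function $g$ of $V_A$ satisfies

$$\operatorname{Var}E[g\mid V_B,V_j]=\operatorname{Var}E[g\mid V_B]+E\operatorname{Var}\big(E[g\mid V_B,V_j]\,\big|\,V_B\big).$$

For $j\notin A\cup B\cup C$ this gives

$$r(A,B\cup\{j\}\mid C)\le r(A,B\mid C)+r(A,\{j\}\mid B\cup C).$$

As $r$ is symmetric in its first two arguments, induction on $|A|+|B|$ completes the proof. □

We say that a nonnegative function $\kappa$ *sees* a vector $Y=(Y_p)$ if $\kappa(Y_p)>0$ for some $p$.

**Lemma 2.** *Given $N\ge1$ and $\delta>0$, there is a prime $q$ with the following property. For each integer $h\ge N$ there are a Markov sequence $Y=(Y_1,\dots,Y_N)$ in a finite set, and a family $\mathcal K$ of at most $q^{6h^2}$ functions from that set to $[0,1]$, such that:*

a. *$\rho(Y_A,Y_B)\le\delta$ for disjoint $A,B$.*

b. *$|\kappa(Y_p)-\kappa(Y_{p'})|\le2N/h$ for all $\kappa\in\mathcal K$ and all $p,p'$.*

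c. *Some $\kappa\in\mathcal K$, depending on $Y$, equals one at every $Y_p$.*

d. *For an independent copy $Y'$, the probability that some $\kappa\in\mathcal K$ sees both $Y$ and $Y'$ is at most $4^{-h}$. In particular, each fixed $\kappa$ sees $Y$ with probability at most $2^{-h}$.*

**Proof:** Choose $q$ with $N^2/(q-1)\le\delta^2$. Let $d=6h$ and $Y_p=V_{h+p}$. Let $\mathcal K$ consist of the functions

$$\kappa_y(v)=\Big(\frac{2\dim(y\cap v)}h-1\Big)^+,$$

where $y$ ranges over the $h$-dimensional subspaces.

Lemma 1 gives (a). The $Y_p$ are nested and their dimensions differ by less than $N$, which gives (b). For (c), take $y\subset Y_1$.

If $\kappa_y$ sees both $Y$ and $Y'$, then $y\cap Y_N$ and $y\cap Y'_N$ both have dimension greater than $h/2$. Hence $Y_N\cap Y'_N\ne\{0\}$. The expected number of nonzero vectors in this intersection is at most $(q^{2h}-1)^2/(q^{6h}-1)\le q^{-2h}$, which gives (d). □

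## 4 Cross-Validation for Rapidly Mixing Markov Chains

For a finitely supported real sequence $w=(w_i)_{i\in\mathbb Z}$, define

$$D(w)=\sup_{\mathcal F}\Big|\sum_iw_i\big(f(X_i)-Ef\big)\Big|.$$

Then $n\eta_n=D(I_{[0,n)})$ and $n\hat\eta_n=D(I_{[0,n)}-I_{[n,2n)})$. Other weights describe gaps between the samples, interleaved folds and random splits.

Call a seminorm on these sequences *admissible* if it is shift-invariant and $\|w\|\le\sum|w_i|$. By stationarity, $ED(\cdot)$ is always a constant multiple of an admissible seminorm. The next theorem shows that rapid mixing imposes no further restriction to first order.

**Theorem 1.** *For every rate $a$ there is a Markov chain in $\mathcal M(a)$, on a compact metric space, with the following property. Let $\|\cdot\|$ be admissible, and let $c_n>0$ be non-increasing with $\sum c_n/n=\infty$. Then there is a countable class $\mathcal F$ of continuous functions, bounded by one, such that for any deterministic weights $w^n\in[-1,1]^{\mathbb Z}$ supported in $[-n,n]$, almost surely*

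$$\|w^n\|\le D(w^n)\le\|w^n\|+nc_n+n^{2/3}\quad\text{for all large }n.\tag{1}$$

By Fubini's theorem, the weights may also be random and independent of the chain. Taking $c_n=1/\log(n+1)$ gives $D(w^n)=\|w^n\|+o(n)$.

Each function in our class will reproduce a prescribed pattern along a finite stretch of the path. The pattern must fade out so slowly that no choice of weights detects the fading. This is where the divergence of the series is used.

**Lemma 3.** *For $c_n$ as in Theorem 1, there are functions $\chi_l:\mathbb Z\to[0,1]$, supported in $[-l,l]$, such that $\chi_l(i)=1$ for each fixed $i$ and all large $l$. Moreover, for every $l$ and every interval $J$ of $2n+1$ integers,*

$$\min_{0\le t\le1}\sum_{i\in J}|\chi_l(i)-t|\le nc_n+c_1\sqrt n.$$

**Proof:** The numbers $b_k=c_{k^2}/(4k)$ are non-increasing. Cauchy condensation gives $\sum_jc_{2^j}=\infty$. By monotonicity $\sum_jc_{4^j}=\infty$, and a second condensation gives $\sum b_k=\infty$. Set

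$$\chi_l(i)=\min\Big\{1,\sum_{|i|<k\le l}b_k\Big\}.$$

Only the last assertion needs proof. Let $r$ and $R$ be the least and greatest values of $|i|$ on $J$, so that $R-r\le2n$. For $k>r$, at most $2(k-r)$ points of $J$ have $|i|<k$. Therefore

$$\sum_{i\in J}|\chi_l(i)-\chi_l(R)|\le2\sum_{k=r+1}^R(k-r)b_k\le2\sum_{j=1}^{2n}jb_j=\frac12\sum_{j=1}^{2n}c_{j^2}.$$

Bound the terms with $j\le\sqrt n$ by $c_1$ and the others by $c_n$. □

**Proof of Theorem 1:** *The chain.* For each level $l\ge1$, apply Lemma 2 with $N=2l+1$ and $\delta=a(2l+1)$. Index the resulting vector by $-l\le p\le l$, and call the family $\mathcal K_l$. Write $M=M_l=h^7$, and choose $h=h_l\ge N$ so large that

$$(2M+N)^2\,4^{-h}\le2^{-l},\tag{2}$$

$$2N^2/h+(2M+1)N2^{-h}\le2^{-l},\tag{3}$$

$$2N^2q^{6h^2}\sum_{n>M}\exp\big(-n^{1/3}/(6N^4)\big)\le2^{-l}.\tag{4}$$

This is possible because $N$ and $q$ do not depend on $h$, and $M^{1/3}=h^{7/3}$.

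Let $Y^{l,s}$, $s\in\mathbb Z$, be copies of the level $l$ vector, independent over all $l$ and $s$. Copy $s$ displays its $p$-th entry at time $s+p$:

$$X_i^l=\big(Y_p^{l,i-p}\big)_{|p|\le l},\qquad X_i=(X_i^l)_{l\ge1}.$$

This is a stationary process in a countable product of finite sets. It is Markov because the copies are independent Markov sequences, and $X_i$ records the current entry of every copy in progress.

Suppose $\operatorname{dist}(A,B)\ge k$. A level $l$ copy can contribute to both $X_A$ and $X_B$ only if $k\le2l$. In that case its two contributions have maximal correlation at most $a(2l+1)\le a(k)$. Lemma A gives $\rho^*(k)\le a(k)$.

*The class.* Let $K$ be the set of $\varphi\in\mathbb R^{\mathbb Z}$ such that $|\sum w_i\varphi_i|\le\|w\|$ for all $w$. It is a shift-invariant subset of $[-1,1]^{\mathbb Z}$. Let $K_0$ be a countable subset, dense in the product topology. By the Hahn–Banach theorem,

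$$\|w\|=\sup_{\varphi\in K_0}\Big|\sum w_i\varphi_i\Big|.\tag{5}$$

For $\kappa\in\mathcal K_l$ and $|p|\le l$, put $g_{l,\kappa,p}(x)=\kappa(x^l_p)$ if $\kappa(x^l_{p'})=0$ for every $p'\ne p$, and put $g_{l,\kappa,p}(x)=0$ otherwise. Let $\mathcal F$ consist of the functions

$$f_{l,\kappa,\varphi}=\sum_{|p|\le l}\chi_l(p)\,\varphi_p\,g_{l,\kappa,p},\qquad l\ge1,\ \kappa\in\mathcal K_l,\ \varphi\in K_0.$$

They are continuous. They are bounded by one, since at most one summand is nonzero at any point. By Lemma 2(d), $|Ef|\le N2^{-h}$ at level $l$.

*Sample sizes $n>M_l$.* The variables $X_i^l$ in a residue class modulo $N$ are independent. Apply Lemma B to $w_i^n(g_{l,\kappa,p}(X_i)-Eg_{l,\kappa,p})$, with $L=3n$ and $t=n^{2/3}/N$. By (4), the exceptional probabilities have a finite sum over $\kappa$, $p$, $l$ and $n>M_l$. So almost surely, for all large $n$,

$$\Big|\sum_iw_i^n(f(X_i)-Ef)\Big|\le n^{2/3}\tag{6}$$

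simultaneously for all $f$ at levels with $M_l<n$.

*Sample sizes $n\le M_l$.* Let $G_l$ be the event that no $\kappa\in\mathcal K_l$ sees two of the copies $Y^{l,s}$ with $|s|\le M+l$. By Lemma 2(d) and (2), almost surely $G_l$ holds for all large $l$.

Assume $G_l$, and let $f=f_{l,\kappa,\varphi}$. If $\kappa$ sees none of these copies, then $f(X_i)=0$ for $|i|\le M$, and we put $\theta=0$ and $s=0$. If it sees copy $s$, then for $|i|\le M$,

$$f(X_i)=\chi_l(i-s)\,\varphi_{i-s}\,\kappa(Y^{l,s}_{i-s}),\tag{7}$$

read as zero when $|i-s|>l$, and we put $\theta=\kappa(Y_0^{l,s})$. In both cases Lemma 2(b) and (3) give

$$\sum_{|i|\le M}\big|f(X_i)-Ef-\theta\chi_l(i-s)\varphi_{i-s}\big|\le1.$$

Use Lemma 3 to replace $\chi_l(i-s)$ by a constant on $[-n,n]$. Every shift of $\varphi$ lies in $K$, so for $n\le M$,

$$\Big|\sum_iw_i^n(f(X_i)-Ef)\Big|\le\|w^n\|+nc_n+c_1\sqrt n+1.\tag{8}$$

The finitely many levels at which $G_l$ fails eventually satisfy $M_l<n$. Thus (6) and (8) together prove the upper bound in (1).

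*The lower bound.* Fix a finitely supported $w$ and $\varphi\in K_0$. Take $l$ so large that $G_l$ holds and $\chi_l=1$ on the support of $w$. Choose $\kappa$ by applying Lemma 2(c) to $Y^{l,0}$. By (7), $f_{l,\kappa,\varphi}(X_i)=\varphi_i$ on that support. By (3), the mean of this function is at most $2^{-l}$ in absolute value. Letting $l\to\infty$ and using (5), we obtain $D(w)\ge\|w\|$. □

Both conclusions of Theorem A about $\hat\eta_n$ fail for this chain.

**Corollary 1.** *For the chain of Theorem 1 and each $t\in[0,2]$, there is a class with $\eta(\mathcal F)=1$ and $\hat\eta_n\to t$ almost surely. There is also a class with $\eta(\mathcal F)=1$ for which $\hat\eta_n$ tends almost surely to $0$ along one deterministic subsequence and to $2$ along another.*

**Proof:** For the first assertion, take $\|w\|=\max\{|\sum w_i|,\frac t2\sum|w_i|\}$.

For the second, choose Lipschitz functions $\psi_j:\mathbb R\to[-1,1]$, supported in $[0,2]$, with $\int_0^1\psi_j-\int_1^2\psi_j\to2$. For integers $m_j$ to be chosen, set

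$$\|w\|=\max\Big\{\Big|\sum_iw_i\Big|,\ \sup_{j\ge1,\,s\in\mathbb Z}\Big|\sum_iw_i\psi_j\Big(\frac{i-s}{m_j}\Big)\Big|\Big\}.$$

Let $v_n=\|I_{[0,n)}-I_{[n,2n)}\|/n$. The terms with index $j$ contribute at most $C_j\min\{n/m_j,m_j/n\}$ to this supremum, where $C_j$ depends only on $\psi_j$. If $m_1<n_1<m_2<n_2<\cdots$ increase fast enough, it follows that $v_{n_j}\to0$. Comparison of Riemann sums with integrals gives $v_{m_j}\to2$. □

**Remark:** The class for $t=0$ satisfies $D(w^n)=|\sum_iw_i^n|+o(n)$. So this one class defeats every scheme whose weights are bounded, independent of the data and of sum $o(n)$. Examples are $k$-fold splits, random splits, and Rademacher signs attached to blocks of any length $o(n)$.

Theorem 1 also describes all deterministic limits of time-weighted discrepancies. By a step function we mean a finite linear combination of indicators of bounded intervals $[s,t)$. Say that a process and a class *attain* a seminorm $\Gamma$ on step functions if, for every $u$,

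$$\frac1nD\big((u(i/n))_{i\in\mathbb Z}\big)\to\Gamma(u)\quad\text{in probability}.$$

**Corollary 2.** *A seminorm $\Gamma$ is attained by some stationary process and some countable, uniformly bounded class if and only if, for some $C>0$ and all $u$, $s\in\mathbb R$ and $t>0$,*

$$\Gamma(u(\cdot-s))=\Gamma(u),\qquad\Gamma(u(\cdot/t))=t\,\Gamma(u),\qquad\Gamma(u)\le C\int|u|.$$

*Every such $\Gamma$ is attained by the chain of Theorem 1, with almost sure convergence.*

**Proof:** If $\Gamma$ is attained, the expectations converge too, by boundedness. The seminorm $ED$ is shift-invariant and bounded by a multiple of the $\ell_1$ norm. Up to $O(1)$ in that norm, the weights $u(i/n-s)$ are a shift of $u(i/n)$, and the weights $u(i/(nt))$ equal $u(i/\lfloor nt\rfloor)$. The three conditions follow.

Conversely, apply Theorem 1 to $\|w\|=C^{-1}\Gamma(\sum w_iI_{[i,i+1)})$ and multiply the class by $C$. We may assume that $|u|\le1$ and that $u$ is supported in $[-L,L]$ for an integer $L$. Using (1) at the indices $Ln$, we get almost surely

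$$\frac1nD\big((u(i/n))_i\big)=\Gamma\Big(\sum_iu(i/n)I_{[i/n,(i+1)/n)}\Big)+o(1)\to\Gamma(u).\qquad\square$$

Although $\hat\eta_n\to0$ does not imply uniform convergence, sufficiently fast decay does. The threshold is the same for rapidly mixing chains as for general ergodic processes.

**Theorem 2.** *Let $c_n$ be non-increasing, with $c_n\ge n^{-1/3}$ for large $n$, and let $a$ be a rate. For countable, uniformly bounded classes, the following are equivalent:*

a. *$\sum c_n/n<\infty$.*

b. *For every stationary ergodic process and every class, $\hat\eta_n=O(c_n)$ almost surely implies $\eta(\mathcal F)=0$.*

c. *The same implication holds for every Markov chain in $\mathcal M(a)$ and every class.*

**Proof:** The averages of $f$ over $[0,n)$ and $[0,2n)$ differ by at most $\hat\eta_n/2$. Almost surely the ergodic theorem holds for all $f\in\mathcal F$ at once. Telescoping then gives

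$$\eta_{2^k}\le\frac12\sum_{j\ge k}\hat\eta_{2^j}.$$

Under (a) we have $\sum_jc_{2^j}<\infty$, and (b) follows. Clearly (b) implies (c).

If (a) fails, apply Theorem 1 with $\|w\|=|\sum w_i|$. The lower bound in (1) gives $\eta(\mathcal F)\ge1$. The upper bound gives $n\hat\eta_n\le2nc_{2n}+(2n)^{2/3}\le4nc_n$ for large $n$. Hence (c) fails. □

## 5 The Impossibility of Estimating Asymptotic Overfit

A general statistic could examine the observations themselves and recognize the chain of Section 4. We now rule out every such method. Let $\mathcal C$ be the class of coordinate functions on $\{0,1\}^{\mathbb N}$. A *statistic* $T_n$ is a measurable real function of $X_0,\dots,X_{n-1}$. It may depend on the rate $a$.

**Theorem 3.** *Let $a$ be a rate, and consider processes with values in $\{0,1\}^{\mathbb N}$. Suppose that $T_n\to0$ in probability for every finitely dependent process in $\mathcal M(a)$ with $\eta(\mathcal C)=0$. Then there are a process in $\mathcal M(a)$ and integers $n_j\to\infty$ such that*

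$$\eta(\mathcal C)=1\qquad\text{and}\qquad T_{n_j}\to0\quad\text{almost surely}.$$

In particular, there are no statistics and constants $0<c\le C<\infty$ for which

$$c\,\eta(\mathcal C)-o_P(1)\le T_n\le C\,\eta(\mathcal C)+o_P(1)$$

for each process in $\mathcal M(a)$. Nor is there a consistent test of $\eta(\mathcal C)=0$ against $\eta(\mathcal C)=1$ in this family.

The proof ends with a diagonal argument, of a kind long used for ergodic processes (see Ornstein and Weiss (1990) and, recently, Yao (2026)). The difficulty here is to keep the mixing rate fixed. For this we construct rapidly mixing processes that overfit and are exactly exchangeable on long windows. On shorter windows they resemble mixtures of i.i.d. processes.

**Lemma 4.** *Given $N\ge1$ and $\delta,\epsilon>0$, there are an exchangeable vector $Z=(Z_1,\dots,Z_N)$ in a finite set, and a finite family $\mathcal K$ of $[0,1]$-valued functions, such that:*

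a. *$\rho(Z_A,Z_B)\le\delta$ for disjoint $A,B$.*

b. *Each $\kappa\in\mathcal K$ varies by at most $\epsilon$ over the entries of $Z$, and $E\kappa(Z_1)\le\epsilon$.*

c. *Some $\kappa\in\mathcal K$, depending on $Z$, equals one at every entry.*

**Proof:** Apply Lemma 2 with length $N'\ge2N^2/\delta$, correlation bound $\delta/2$, and $h$ so large that $\max\{2N'/h,2^{-h}\}\le\epsilon$. Put $Z_j=Y_{\pi_j}$, where the $\pi_j$ are independent, uniform on $\{1,\dots,N'\}$, and independent of $Y$. Only (a) needs proof.

Let $u(Z_A)$ and $v(Z_B)$ have variance one. Their conditional means given $\pi$ depend on $\pi_A$ and $\pi_B$ respectively, so these means are uncorrelated. Write $\sigma(\pi_A)$ and $\tau(\pi_B)$ for the conditional standard deviations.

Let $H$ be the event that $\pi_A$ and $\pi_B$ share a value. Its conditional probability, given either one of them, is at most $N^2/N'$. By Lemma 2(a) and the Cauchy–Schwarz inequality,

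$$\operatorname{Cov}(u,v)\le\frac\delta2E[\sigma\tau]+\big(E[\sigma^2I_H]\,E[\tau^2I_H]\big)^{1/2}\le\frac\delta2+\frac{N^2}{N'}\le\delta.\qquad\square$$

**Lemma 5.** *Given a rate $a$, an integer $m\ge2$ and $\epsilon>0$, there are a finitely dependent process $\{W_i\}\in\mathcal M(a)$ in a finite set, and a finite class $\mathcal G$ of $[0,1]$-valued functions, such that:*

a. *$(W_0,\dots,W_{m-1})$ is exchangeable.*

b. *Each $g\in\mathcal G$ varies by at most $\epsilon$ over $W_0,\dots,W_{m-1}$, and $Eg(W_0)\le\epsilon$.*

c. *Some $g\in\mathcal G$, depending on the path, is at least $1-\epsilon$ at all of these points.*

**Proof:** Let $J=\{0,\dots,m-1\}$ and fix an integer $R\ge2^{m+1}/\epsilon$. We first find a finite set $S\subset\mathbb Z$ whose translates meet $J$ symmetrically.

By de Bruijn (1946), there is a cyclic binary word in which every word of length $m$ occurs exactly once. Cut it open at its run of $m$ zeros and extend it by zeros in both directions. Then lengthen its run of $m$ ones to $m+R-1$ ones. In the resulting sequence, each nonconstant word of length $m$ occurs once and the word of all ones occurs $R$ times.

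Let $S$ be the set of positions of the ones. Among the traces $(S+s)\cap J$, $s\in\mathbb Z$, each nonempty proper subset of $J$ occurs once, and $J$ occurs $R$ times. Counting the traces that contain $0$ gives

$$N:=|S|=R+2^{m-1}-1,\qquad(N-R)/N\le\epsilon/2.$$

Apply Lemma 4 with parameters $N$, $a(\operatorname{diam}S)$ and $\epsilon/(2N)$, and index the vector by $S$. For independent copies $Z^s$, $s\in\mathbb Z$, let $W_i$ be the unordered multiset

$$W_i=\{Z^s_{i-s}:i\in S+s\}.$$

It has $N$ elements, and the process is stationary. No copy contributes at two times more than $\operatorname{diam}S$ apart. By Lemma A, the process is finitely dependent and belongs to $\mathcal M(a)$.

A copy with trace $T$ contributes an exchangeable vector indexed by $T$, whose law depends only on $|T|$. Different copies are independent, and a permutation of $J$ preserves the list of traces with their multiplicities. The multisets do not record which copy supplied an entry. This proves (a).

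Let $\mathcal G$ consist of the functions

$$g(x)=\frac1N\sum_{z\in x}\max_{\kappa\in\mathcal K'}\kappa(z),\qquad\mathcal K'\subseteq\mathcal K,\quad1\le|\mathcal K'|\le N.$$

Each has mean at most $N\cdot\epsilon/(2N)$. As $i$ ranges over $J$, the total contribution to $g(W_i)$ of the $R$ copies with full trace varies by at most $\epsilon/(2N)$. The remaining contribution lies in $[0,\epsilon/2]$. This proves (b).

For (c), form $\mathcal K'$ by applying Lemma 4(c) to each copy with full trace. Then $g(W_i)\ge R/N\ge1-\epsilon$ for every $i\in J$. □

**Proof of Theorem 3:** For each $l\ge1$, take $\{W_i^l\}$ and $\mathcal G_l$ from Lemma 5 with $m=2^l$ and $\epsilon=1/l$. Let the *urn* $U^l$ be an independent copy of $(W_0^l,\dots,W_{m-1}^l)$. Let $\tilde W_i^l$, $i\in\mathbb Z$, be uniform draws with replacement from its $m$ entries.

The first $n$ draws use distinct positions except with probability at most $n^2/m$. Given distinct positions, exchangeability shows that they have the law of $(W_0^l,\dots,W_{n-1}^l)$. Hence, as in Diaconis and Freedman (1980), the total variation distance satisfies

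$$d_{TV}\big(\operatorname{Law}(W_0^l,\dots,W_{n-1}^l),\ \operatorname{Law}(\tilde W_0^l,\dots,\tilde W_{n-1}^l)\big)\le n^22^{-l}.\tag{9}$$

Take the levels independent, and let $\xi_i$ be further independent uniform variables on $[0,1]$. For $L\subseteq\mathbb N$, put $Q_i^l=W_i^l$ if $l\in L$, and $Q_i^l=\tilde W_i^l$ otherwise. Enumerate the pairs $(l,g)$ with $g\in\mathcal G_l$, and define

$$X_i=\big(I\{\xi_i\le g(Q_i^l)\}\big)_{(l,g)}\in\{0,1\}^{\mathbb N}.$$

Let $\mathbb P_L$ be the law of this process. Let $\mathbb P_{L,u}$ be its law when the urns are fixed at possible values $u=(u^l)$. Then $\mathbb P_L$ is a mixture of the laws $\mathbb P_{L,u}$. With the urns fixed, the levels outside $L$ are i.i.d. sequences. Lemma A therefore places every $\mathbb P_{L,u}$ in $\mathcal M(a)$.

*If $L$ is infinite, then $\eta(\mathcal C)=1$ under $\mathbb P_{L,u}$.* Fix $n$. Almost surely, every sufficiently large $l\in L$ satisfies $2^l\ge n$ and $\max_{0\le i<n}\xi_i\le1-1/l$. By Lemma 5, some coordinate at this level equals one at all $n$ observations and has mean at most $1/l$. Thus $\eta_n=1$ almost surely.

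*If $L$ is finite, then $\mathbb P_{L,u}$ is finitely dependent and $\eta(\mathcal C)=0$.* Finite dependence follows from Lemma A. For $l\notin L$, each $g\in\mathcal G_l$ maps the entries of $u^l$ into some interval $[t,t+1/l]$. Its coordinate then lies between $I\{\xi_i\le t\}$ and $I\{\xi_i\le t+1/l\}$. The discrepancy of this coordinate is at most $1/l$ plus the Kolmogorov distance between the empirical and true laws of the $\xi_i$.

For any $l_0>\max(L\cup\{0\})$, only finitely many coordinates have level below $l_0$. The ergodic theorem and the Glivenko–Cantelli theorem give $\eta(\mathcal C)\le1/l_0$. Now let $l_0\to\infty$.

By the hypothesis and dominated convergence, $T_n\to0$ in $\mathbb P_L$-probability for every finite $L$. Start with $L_0=\emptyset$ and $n_0=l_0=0$. Given $L_{j-1}$, choose $n_j>n_{j-1}$ with

$$\mathbb P_{L_{j-1}}\{|T_{n_j}|>2^{-j}\}\le2^{-j}.$$

Then choose $l_j>l_{j-1}$ with $n_j^22^{1-l_j}\le2^{-j}$, and put $L_j=L_{j-1}\cup\{l_j\}$.

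Let $L=\bigcup_jL_j$. The constructions for $L$ and $L_{j-1}$ differ only at levels $l\ge l_j$. Summing (9) over these independent levels gives

$$\mathbb P_L\{|T_{n_j}|>2^{-j}\}\le2^{1-j}.$$

By the Borel–Cantelli lemma, $T_{n_j}\to0$ almost surely under $\mathbb P_L$. By Fubini's theorem, the same holds under $\mathbb P_{L,u}$ for some $u$. This law belongs to $\mathcal M(a)$, and it has $\eta(\mathcal C)=1$ because $L$ is infinite. □

The subsequence in Theorem 3 cannot be replaced by the full sequence. When the rate is known, the overfit can be recovered as an upper limit.

**Proposition 1.** *For every rate $a$ there are statistics $T_n\ge0$ such that $\limsup T_n=\eta(\mathcal C)$ almost surely, for every $\{0,1\}^{\mathbb N}$-valued process in $\mathcal M(a)$.*

**Proof:** Let $e_{m,k}$ be the expected discrepancy of the first $k$ coordinates at sample size $m$. Then $e_{m,k}\uparrow E\eta_m$ as $k\to\infty$, and $\eta(\mathcal C)=\inf_mE\eta_m$ by Theorem A.

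A $[0,1]$-valued function of $k$ consecutive observations has covariance at most $a(t-k+1)$ with its shift by $t\ge k$. Its time averages therefore converge in $L_2$, uniformly over such functions and over $\mathcal M(a)$.

Estimate $e_{m,k}$ by a time average, replacing the $k$ unknown means by sample means. The replacement costs at most the largest error in those means. After subtracting $1/(2k)$, we obtain deterministic $n_1<n_2<\cdots$ and statistics $\ell_{m,k}$ of the first $n_k$ observations such that

$$e_{m,k}-1/k\le\ell_{m,k}\le e_{m,k}\quad\text{for all }m\le k\tag{10}$$

with probability at least $1-2^{-k}$. Almost surely (10) holds for all large $k$.

Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$, and give $r_j$ a counter with initial value $j$. At stage $k$, examine each $j\le k$. If its counter is $M$ and $\min_{m\le M}\ell_{m,k}>r_j$, report $r_j$ and increase the counter by one. The counters examined at stage $k$ are at most $k$, so this is well defined. Let $T_{n_k}$ be the largest number reported at stage $k$. Set $T_n=0$ if nothing is reported or if $n$ is not one of the $n_k$.

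Each $r_j<\eta(\mathcal C)$ is reported infinitely often. Otherwise its counter would settle at some $M$, whereas $\min_{m\le M}\ell_{m,k}\to\min_{m\le M}E\eta_m>r_j$.

Conversely, given $\epsilon>0$, choose $m$ with $E\eta_m<\eta(\mathcal C)+\epsilon$. Once (10) holds, a number $r_j\ge\eta(\mathcal C)+\epsilon$ can be reported only while its counter is below $m$. This allows only finitely many such reports in all. □
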